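# How many matches does a matching estimator need? Sharp orders for the worst-case conditional bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BLOP matching estimator uses at most $k+1$ matches per unit, where $k$ is the number of continuous covariates. Cominetti, Díaz & Rivera (2014) give the order $N_0^{-2/k}$ for its conditional bias in estimating the ATT. We ask what $M$ freely chosen and freely weighted matches can achieve. We assume $k\ge2$, a compact convex support, bounded densities, a control density bounded below, and a number $N_0$ of controls that grows polynomially faster than the number $N_1$ of treated units. Over regression functions with two bounded derivatives, the smallest worst-case conditional bias has exact stochastic order
$$N_0^{-2/k}\,(N_0/N_1)^{2\pi_M/k},$$
where $\pi_M=\binom kM/\binom{2k}M$ for $M\le k$ and $\pi_M=0$ for $M>k$. So $k+1$ matches are necessary and sufficient for the order $N_0^{-2/k}$, and further matches do not improve it. With $M$ bounded derivatives, and with $N_1$ fixed or the treated units away from the boundary, signed weights attain $N_0^{-\kappa_M}$, where $\kappa_M=\sum_{m\le M}1/(m(k-1)+1)$. Four matches then beat $N_0^{-2/k}$ in every dimension. For fixed $N_1$ and $k$ large relative to $M$, no amount of smoothness improves the exponent $\kappa_M$.

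**Keywords:** Matching estimator, number of matches, conditional bias, lower bounds, geometric probability.

**JEL Classification:** C14, C21, C61.

## 1 Introduction

Two orders recur in the asymptotic theory of matching. Abadie & Imbens (2006) bound the conditional bias of nearest neighbor matching by the order $N^{-1/k}$, for which one match is enough. Cominetti, Díaz & Rivera (2014), hereafter CDR, give the order $N^{-2/k}$ for the BLOP estimator of Díaz, Rau & Rivera (2015). They argue that a fixed number of nearest neighbors cannot deliver this order. Yet by Carathéodory's theorem the BLOP itself uses only $k+1$ matches, selected from the whole sample. This paper asks how far the order and the number of matches can be improved once such selection is allowed.

We study the average treatment effect on the treated, ATT, in CDR's regime of abundant controls. A weighting scheme is judged by its largest conditional bias over a smoothness class. This is the quantity that CDR's Taylor bounds control, and the criterion of Kallus (2020) and Armstrong & Kolesár (2021). Under the standing assumptions of §2.1 there are two main results.

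First, Theorem 4.1 gives the exact order of the smallest such bias over functions with two bounded derivatives, for all $k\ge2$ and all $M$. The lower bound allows arbitrary real weights, chosen jointly for all treated units, and simplex weights attain it. With $M\le k$ matches the order $N_0^{-2/k}$ is missed by the factor $(N_0/N_1)^{2\pi_M/k}$, where $0<\pi_M\le 2^{-M}$. Carathéodory's number is therefore necessary, although the loss in the exponent decays geometrically in $M$. Corollary 4.2 deduces the exact condition for $\sqrt{N_1}$-consistency, uniformly over the class.

Second, Theorem 4.2 shows that more smoothness and signed weights change the answer. Suppose that $N_1$ is fixed or that the treated units stay away from the boundary. With $M$ bounded derivatives, $M$ matches attain an exponent larger than $H_M/k$, where $H_M=1+\frac12+\dots+\frac1M$. Since $H_4>2$, four matches improve on $N_0^{-2/k}$ whatever the dimension. For fixed $N_1$, the exponent cannot exceed $(H_M+2M/k)/k$ when $M\le k$, and ours is exactly optimal when $k$ is large relative to $M$.

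The closest earlier results concern schemes that reproduce polynomials exactly. Abadie & L'Hour (2021) relate penalized synthetic controls, which use at most $k+1$ donors, to the Delaunay triangulation. Opocher (2026) proves that Delaunay weights minimize the worst-case bias among exactly balanced simplex weights. Holzmann & Meister (2024) obtain higher orders from local polynomials, with a number of neighbors that grows with $k$. Davydov & Schaback (2019) show that polynomial exactness limits the order of any fixed pattern of nodes shrunk to a point. Our matches escape that limit because they lie at separated scales.

In a different direction, Viel, Truquet & Yamane (2025) obtain $N^{-2/k}$ for nearest neighbor matching with Lipschitz densities and a *fixed* regression function, through cancellation across units. There is no conflict with our lower bounds, in which the least favorable function depends on the observed covariates.

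The main difficulty is that a lower bound must exclude all $\binom{N_0}{M}$ sets of matches, including nearly degenerate sets with very unequal weights. Those sets turn out to be the optimal ones. Section 3 develops the geometric probability needed to count them. No result of CDR is used in the proofs.[^1]

[^1]: In particular we avoid their Theorem 3.1, whose exponential bound fails near the boundary. If both groups have the same density, exchangeability shows that a treated unit lies outside the convex hull of all controls with probability at least $(k+1)/(N_0+1)$.

## 2 Preliminaries

### 2.1 Setting, notation and assumptions

The controls have covariates $X_1,\dots,X_{N_0}$ and outcomes $Y_j$. The treated units have covariates $Z_1,\dots,Z_{N_1}$ and outcomes $Y_i'$. We write $\mu_w(x)=\mathbb E(Y(w)\mid X=x)$. Throughout, $k\ge2$. The following conditions are implied by Assumptions 1–4 and 6 of CDR.

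**Assumption 1.** ***Regularity:*** *the covariates lie in a compact convex set $\mathbb X\subset\mathbb R^k$ with nonempty interior. The control and treated densities $f_0$ and $f_1$ are bounded, and $f_0$ is bounded away from zero on $\mathbb X$.*

**Assumption 2.** ***Sampling:*** *the two groups are independent i.i.d. samples, $N_0\to\infty$, and $N_1^r=O(N_0)$ for some $r>1$. The size $N_1$ may stay fixed.*

**Assumption 3.** ***Outcomes:*** *treatment is unconfounded and the conditional variances of the outcomes are bounded by a constant.*

An *$M$-match scheme* $\lambda$ assigns to each treated unit a vector $\lambda^i\in\mathbb R^{N_0}$ with at most $M$ nonzero entries. It may depend on all the covariates. It is a *simplex scheme* if each $\lambda^i$ is nonnegative and sums to one. The estimator is
$$\widehat\tau(\lambda)=\frac1{N_1}\sum_i\Big(Y_i'-\sum_j\lambda^i_jY_j\Big).$$
Its conditional bias for $\bar\tau=N_1^{-1}\sum_i(\mu_1-\mu_0)(Z_i)$ is $B(\lambda,\mu_0)$, where
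$$B(\lambda,\mu)=\frac1{N_1}\sum_i\Big(\mu(Z_i)-\sum_j\lambda^i_j\,\mu(X_j)\Big).$$

For an integer $s\ge1$, let $\mathcal H_s$ be the set of $C^s$ functions on $\mathbb R^k$ whose partial derivatives of orders $0,\dots,s$ are bounded by one. We study
$$\mathcal B_s(\lambda)=\sup_{\mu\in\mathcal H_s}|B(\lambda,\mu)|,\qquad \mathcal B^*_{s,M}=\inf_{M\text{-match }\lambda}\mathcal B_s(\lambda).$$

Put $\pi_M=\binom kM/\binom{2k}M=\prod_{m=0}^{M-1}\frac{k-m}{2k-m}$ for $M\le k$, and $\pi_M=0$ for $M>k$. The exponents that appear below are
$$\rho_M=\frac2k(1-\pi_M),\qquad \kappa_M=\sum_{m=1}^M\frac1{m(k-1)+1},\qquad \bar\kappa_M=\frac1k\sum_{m=1}^M\frac{(1+1/k)^{m-1}}m .$$
We have $k\kappa_M\ge H_M$, with strict inequality for $M\geq 2$. For $M\le k$ we also have $k\bar\kappa_M\le H_M+2M/k$, because $e^x\le1+2x$ on $[0,1]$.

We write $A\gtrsim_p a$ if $a/A=O_p(1)$, and $A\asymp_p a$ if in addition $A=O_p(a)$. The open ball with center $x$ and radius $b$ is $\mathbb B(x,b)$, and $\mathbb B=\mathbb B(0,1)$. We fix a smooth function $\phi$ with compact support in $\mathbb B$ and $\phi(0)=1$. Positive constants $c,C$ may change from line to line and never depend on sample sizes.

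### 2.2 Where the exponents come from

For a simplex scheme put
$$\xi_i=\sum_j\lambda^i_j(X_j-Z_i),\qquad v_i=\sum_j\lambda^i_j\|X_j-Z_i\|^2 .$$
The BLOP minimizes $\|\xi_i\|$ first and $v_i$ second. Taylor's formula gives, for $\mu\in\mathcal H_2$,
$$|B(\lambda,\mu)|\le\frac1{N_1}\Big|\sum_i\nabla\mu(Z_i)\cdot\xi_i\Big|+\frac C{N_1}\sum_iv_i. \tag{1}$$

The rest of this subsection is heuristic. Take one treated unit and $n$ controls, and aim to make both terms of order $\varepsilon$. Suppose that $m$ matches leave an imbalance $a_m$. A further match at distance $b$ needs weight about $a_m/b$ and adds $a_mb$ to the quadratic term, so we may search up to $b=\varepsilon/a_m$. It must point against the imbalance, which constrains $k-m$ angles. The best available match therefore leaves an imbalance $a_{m+1}$ with
$$n\,(\varepsilon/a_m)^k\,(a_{m+1}/a_m)^{k-m}\approx1 .$$
Solving with $a_1=n^{-1/k}$ and $a_M=\varepsilon$ gives $\varepsilon=n^{-\rho_M}$.

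For smoother functions we instead pass a smooth curve through the treated unit and its matches, and extrapolate along the curve. At distance $b$, a curve with bounded derivatives through $m$ earlier points can still be moved by about $b^m$. The $m$th match is thus found where $n\,b\cdot b^{m(k-1)}\approx1$. The extrapolation error is the product of these distances, which is $n^{-\kappa_M}$.

## 3 Some results in geometric probability

In this section $\mathcal P$ is a finite i.i.d. sample from a density on $\mathbb R^k$. Its *intensity* is the sample size times the density.

If the intensity is at most $n$, the expected number of $m$-tuples of distinct sample points in a set $A\subset(\mathbb R^k)^m$ is at most $n^m\operatorname{vol}(A)$. If it is at least $n$ on $\mathbb B$ and $n$ is large, $\mathcal P$ splits into $M$ independent groups. Each group misses a given subset of $\mathbb B$ of volume $v$ with probability at most $e^{-nv/(2M)}$.

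### 3.1 Simplices with few vertices

For $M\le k$, $0<h\le1$ and $\varepsilon>0$, define
$$a_m=(\varepsilon/h)\,h^{\pi_M/\pi_m},\qquad m=1,\dots,M. \tag{2}$$
Then $a_1\ge\dots\ge a_M=\varepsilon$. Since $(k-m)/\pi_{m+1}=(2k-m)/\pi_m$,
$$(\varepsilon/a_m)^k\,(a_{m+1}/a_m)^{k-m}=h^k. \tag{3}$$

Lower bounds will come from functions that vanish at all the matches, a standard device in optimal recovery (Novak 1988). As with thresholds for random subgraphs (Bollobás 1981), we must count only those configurations whose smaller parts can occur.

**Proposition 3.1.** *Let $M\ge1$ and $0<\delta\le1$, and let the intensity be at most $n\ge1$. With probability at least $1-C\delta^{k/2}$, for every $S\subset\mathcal P\cap\mathbb B$ with $|S|\le M$ there is $g\in\mathcal H_2$, supported in $\mathbb B$, with $g=0$ on $S$ and $g(0)\ge\delta n^{-\rho_M}$.*

*Proof.* We may take $\delta$ small, and then $c\phi$ serves for the empty set. Otherwise list $S$ as $u_1,\dots,u_q$ by increasing norm, and set $\|u_{q+1}\|=1$.

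If $M>k$, use $g=c\|u_1\|^2\phi(\cdot/\|u_1\|)$. The probability that some sample point has $c\|u\|^2<\delta n^{-2/k}$ is at most $C\delta^{k/2}$.

Now let $M\le k$. Let $D_m$ be the distance from $0$ to the affine hull of $u_1,\dots,u_m$. Let $A_m$ be the affine function with unit gradient that vanishes on this hull and equals $D_m$ at $0$. Put $b=\|u_{m+1}\|\ge D_m$. The function $c\,b\,A_m\,\phi(\cdot/b)$ belongs to $\mathcal H_2$, vanishes on $S$, and equals $cD_mb$ at $0$.

For $\eta>0$ and a large constant $C_0$, set $h=(C_0n)^{-1/k}$ and $\varepsilon=\eta^{1/k}h^{2-2\pi_M}$. It suffices to show that, with probability at least $1-M\eta$, no set $S$ satisfies
$$D_m\|u_{m+1}\|\le\varepsilon\quad\text{for all }m\le q. \tag{4}$$
Taking $\eta=C\delta^k$ then gives the proposition.

Define $a_m$ by (2), so that $a_1=\eta^{1/k}h$. Call an $m$-tuple of sample points with increasing norms *admissible* if $D_j>a_j$ and $D_j\|u_{j+1}\|\le\varepsilon$ for all $j<m$. Let $\nu_m(t)$ be the expected number of admissible $m$-tuples with $D_m\le t$. We claim that
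$$\nu_m(t)\le\eta\,(t/a_m)^{k-m+1}\qquad(t>0,\ m\le M). \tag{5}$$
For $m=1$ this follows from $\nu_1(t)\le Cnt^k\le(t/h)^k$.

Fix an $m$-tuple with $m<M$ and $D_m=D$, and let $p$ be the point of its affine hull nearest to $0$. For a further point $u$, let $w$ be the component of $u-p$ orthogonal to that hull. Both $w$ and $p$ lie in a subspace of dimension $k-m+1$, and $D_{m+1}=D\sin\angle(w,p)$. An admissible extension has $\|u-p\|\le2\|u\|\le2\varepsilon/D$. Hence the admissible extensions with $D_{m+1}\le t$ fill a volume of at most $C(\varepsilon/D)^k(t/D)^{k-m}$, and
$$\nu_{m+1}(t)\le Cn\,\varepsilon^kt^{k-m}\int_{(a_m,\infty)}D^{m-2k}\,d\nu_m(D)\le Cn\,\eta\,\varepsilon^kt^{k-m}a_m^{m-2k}.$$
The last step sums (5) over dyadic ranges of $D$ and uses $k\ge2$. For $C_0$ large, (3) turns this bound into (5) for $m+1$.

A set satisfying (4) has $D_q\le\varepsilon\le a_q$. Stopping at the first $m$ with $D_m\le a_m$ gives an admissible tuple. The probability that such a tuple exists is at most $\sum_m\nu_m(a_m)\le M\eta$. □

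The converse adds one point at a time and projects, in the manner of Wolfe (1976), while enlarging the search radius at each step.

**Proposition 3.2.** *Let $M\le k$ and let the intensity be at least $n$ on $\mathbb B$. There is $\gamma>0$ such that, for large $n$ and $1\le L\le n^\gamma$, the following holds with probability at least $1-Me^{-cL}$. Some $u_1,\dots,u_M\in\mathcal P\cap\mathbb B$ and simplex weights $\lambda_m$ satisfy*
$$\Big\|\sum_m\lambda_mu_m\Big\|+\sum_m\lambda_m\|u_m\|^2\le CL^{M+1}n^{-\rho_M}.$$

*Proof.* Use (2) with $h=n^{-1/k}$ and $\varepsilon=n^{-\rho_M}$, so that $a_1=h$. Put $b_{m+1}=\varepsilon/a_m$ for $m<M$. The $b_m$ increase, and both $b_{m+1}$ and $a_{m+1}/a_m$ are positive powers of $h$. So for small $\gamma$ all the regions below lie in $\mathbb B$ and all the angles are less than one.

Draw $u_m$ from the $m$th group, beginning with $\|u_1\|\le Lh$. After $m$ steps we maintain three properties:

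- $\|u_j\|\le Cb_j$ for $2\le j\le m$, and the parallelepiped spanned by $u_2,\dots,u_m$ has volume at least $b_2\cdots b_m$.
- Some $q_m=u_1+\sum_{j=2}^m\theta_ju_j$ with $\theta_j\ge0$ is orthogonal to $u_2,\dots,u_m$ and has $\|q_m\|\le L^ma_m$.
- $\sum_{j=2}^m\theta_j\|u_j\|^2\le CL^m\varepsilon$.

Almost surely $q_m\ne0$. Seek $u_{m+1}=w-\sum_{j=2}^m\alpha_ju_j$, where $0\le\alpha_j\le b_{m+1}/b_j$ and
$$w\perp u_2,\dots,u_m,\qquad b_{m+1}\le\|w\|\le2b_{m+1},\qquad\angle(w,-q_m)\le La_{m+1}/a_m .$$
By (3), this region has volume at least $c\,b_{m+1}^k(La_{m+1}/a_m)^{k-m}\ge cL/n$. The next group misses it with probability at most $e^{-cL}$.

The first property clearly persists. Put $\theta=-q_m\cdot w/\|w\|^2$, so that $0\le\theta\le L^ma_m/b_{m+1}$, and set
$$q_{m+1}=q_m+\theta w=q_m+\theta u_{m+1}+\theta\sum_j\alpha_ju_j .$$
Its coefficients are nonnegative, it is orthogonal to $u_2,\dots,u_{m+1}$, and $\|q_{m+1}\|\le L^{m+1}a_{m+1}$. The sum in the third property grows by at most $C\theta b_{m+1}^2\le CL^m\varepsilon$.

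At the end, $\|q_M\|\le L^M\varepsilon$ and $\|u_1\|^2\le L^2\varepsilon$. Divide $(1,\theta_2,\dots,\theta_M)$ by its sum, which is at least one. □

### 3.2 Points on a smooth curve

Put
$$h_m=n^{-1/(m(k-1)+1)},\qquad\varepsilon_m=h_1\cdots h_m=n^{-\kappa_m},\qquad w_m=\prod_{j\le m}h_j^{\,j},$$
with $\varepsilon_0=1$. These satisfy
$$w_m=\prod_{j=0}^{m-1}\frac{\varepsilon_m}{\varepsilon_j},\qquad n^m\varepsilon_m\,w_m^{k-1}=1. \tag{6}$$

The idea of catching random points in thin tubes around a regular curve is that of Arias-Castro, Donoho, Huo & Tovey (2005). Here each point is caught at its own scale.

**Proposition 3.3.** *Let $M\ge1$ and let the intensity be at least $n$ on $\mathbb B$. There is $\gamma>0$ such that, for large $n$ and $1\le L\le n^\gamma$, the following holds with probability at least $1-Me^{-cL}$. Some $u_1,\dots,u_M\in\mathcal P\cap\mathbb B$ and real weights summing to one satisfy*
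$$\sup_{\mu\in\mathcal H_M}\Big|\mu(0)-\sum_m\lambda_m\mu(u_m)\Big|\le CL^Mn^{-\kappa_M}.$$

*Proof.* Write points as $(t,y)\in\mathbb R\times\mathbb R^{k-1}$. Start with $t_0=0$ and the polynomial map $p_0=0$. From the $m$th group choose $u_m=(t_m,y_m)$ in the region
$$h_m\le t\le2h_m,\qquad\|y-p_{m-1}(t)\|\le Lh_m^m,$$
whose volume is $cL^{k-1}/n$. Define
$$p_m(t)=p_{m-1}(t)+\big(y_m-p_{m-1}(t_m)\big)\prod_{i=0}^{m-1}\frac{t-t_i}{t_m-t_i}.$$
For large $n$ we have $t_m-t_i\ge h_m/2$, so the coefficients of $p_m$ are at most $CL$. Since $p_m(0)=0$, all the regions lie within $CLh_M$ of the origin, hence in $\mathbb B$ for small $\gamma$.

The curve $t\mapsto(t,p_M(t))$ passes through $0,u_1,\dots,u_M$. The function $F(t)=\mu(t,p_M(t))$ has $|F^{(M)}|\le CL^M$ on $[0,1]$. With the Lagrange weights $\lambda_m=\prod_{1\le i\le M,\,i\ne m}t_i/(t_i-t_m)$, the interpolation remainder gives
$$\Big|F(0)-\sum_m\lambda_mF(t_m)\Big|\le CL^Mt_1\cdots t_M\le CL^M\varepsilon_M.\qquad\square$$

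**Remark 3.1.** *In this construction $\lambda_1\to1$, and the other weights tend to zero with alternating signs. The gain in bias does not rely on large weights.*

### 3.3 Smooth functions that vanish at the matches

Fix $s\ge1$. For finite $S\subset\mathbb B$, define
$$e(S)=\sup\{g(0):g\in\mathcal H_s,\ g=0\text{ on }S\}.$$
Products of members of $\mathcal H_s$ lie in $C\mathcal H_s$. Polynomials of bounded degree with bounded coefficients agree on $\mathbb B$ with members of $C\mathcal H_s$. Hence
$$e(S)\,e(T)\le C\,e(S\cup T),\qquad\operatorname{dist}(0,\operatorname{aff}T)\le C\,e(T). \tag{7}$$

For $S=\{u_1,\dots,u_m\}$, let $V(S)$ be the supremum of $|\det(g_a(u_j))_{a,j\le m}|$ over all $g_1,\dots,g_m\in\mathcal H_s$ that vanish at $0$. The next lemma says that a set which predicts much better than its subsets must be nearly degenerate.

**Lemma 3.1.** *Let $S=\{u_1,\dots,u_m\}\subset\mathbb B$ be linearly independent, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $[u_1\cdots u_m]$. Put $E_j=\min\{e(T):T\subset S,\ |T|=j\}$, so that $E_0=1$. Then*
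$$\sigma_j\le C\,\frac{e(S)}{E_{m-j}},\qquad V(S)\le C\max_j\|u_j\|\prod_{j=0}^{m-2}\frac{e(S)}{E_j}.$$

*Proof.* By (7), every $T\subset S$ with $|T|=j$ satisfies
$$e(T)\le C\,e(S)/E_{m-j}. \tag{8}$$

Let $P_j$ be the largest volume of a parallelepiped spanned by $j$ points of $S$, with $P_0=1$. By the Cauchy–Binet formula, $P_j\asymp\sigma_1\cdots\sigma_j$. For $T=\{x_1,\dots,x_j\}\subset S$,
$$\|x_1\wedge\dots\wedge x_j\|=\operatorname{dist}(0,\operatorname{aff}T)\,\|(x_2-x_1)\wedge\dots\wedge(x_j-x_1)\|\le C\,e(T)\,P_{j-1}.$$
Together with (8), this proves the first bound.

For the second, let $|T|=j\ge2$ and $V'=\max_{x\in T}V(T\setminus\{x\})$. Take $g_1,\dots,g_j\in\mathcal H_s$ vanishing at $0$. Let $g(y)$ be the determinant whose rows are $(1,g_1,\dots,g_j)$ evaluated at $y,x_1,\dots,x_j$. Then $g=0$ on $T$ and $g(0)=\det(g_a(x_i))$.

Each cofactor of the first row is at most $jV'$ in absolute value. To see this, expand it along the column of ones, or along any column if that one is absent. Thus $g\in CV'\mathcal H_s$, and $V(T)\le C\,e(T)V'$. Iterate this inequality using (8), and finish with $V(\{u\})\le C\|u\|$. □

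To obtain the exact exponent we also measure how far a set is from the scales of §3.2. Order $S$ by increasing norm, put $u_0=0$, and define
$$\Gamma(S)=\max_{0\le i<j\le m}\max\Big\{\frac{\|u_j-u_i\|}{h_j},\ \frac{h_j}{\|u_j-u_i\|}\Big\}\ge1 .$$
In the rest of this section the intensity is at most $n$, $n\to\infty$, and $S$ ranges over subsets of $\mathcal P\cap\mathbb B$.

**Lemma 3.2.** *Let $k>m$ and $\beta=(m^4+1)/(k-1)$. Then $\min_{|S|=m}V(S)\,\Gamma(S)^\beta\gtrsim_p w_m$.*

*Proof.* For $z\ge1$ and $\omega\le1$, we bound the volume of the configurations with $\Gamma(S)\le z$ and $V(S)\le w:=\omega w_m$.

By compactness there is a finite set of unit vectors such that, for every configuration, one of them, $d$, has $|d\cdot(u_j-u_i)|\ge c\|u_j-u_i\|$ for all $0\le i<j\le m$. It suffices to treat one $d$, which we take as the first coordinate direction. The first coordinates $t_j$ range over a set of volume at most $Cz^m\varepsilon_m$. Fix them, and put $t_0=0$. The matrix $Q=(t_j^a)_{1\le j,a\le m}$ has
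$$|\det Q|=\prod_{0\le i<j\le m}|t_j-t_i|\ge c\,w_mz^{-m^2}.$$

Let $F$ be the $m\times(k-1)$ matrix of the remaining coordinates. Every $m\times m$ minor of $[Q\ F]$ is at most $Cw$ in absolute value. By Cramer's rule, each column of $F$ lies in a fixed parallelepiped of volume
$$C|\det Q|\,\big(w/|\det Q|\big)^m\le Cwz^{m^2(m-1)}.$$
Use this bound for the $m$ columns that form the largest minor of $F$, which is nonzero almost everywhere. Given those columns, Cramer's rule confines each of the other $k-1-m$ columns to a parallelepiped of volume $Cw$.

The total volume is thus at most $C\varepsilon_mw^{k-1}z^{m^4}$. By (6), the expected number of such sets is at most $C\omega^{k-1}z^{m^4}$. Apply this with $z=2^i$ and $\omega=\delta2^{-\beta(i-1)}$, and sum over $i\ge1$. The probability that some $S$ has $V(S)\Gamma(S)^\beta\le\delta w_m$ is at most $C\delta^{k-1}$. □

**Proposition 3.4.** *(a) If $k\ge M$, then $\min_{|S|\le M}e(S)\gtrsim_pn^{-\bar\kappa_M}$.*

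*(b) There is $k_M$, depending only on $M$, such that $\min_{|S|\le M}e(S)\gtrsim_pn^{-\kappa_M}$ whenever $k\ge k_M$.*

*Proof.* (a) We use induction on $m=|S|$. For $L$ large, with probability close to one, every set of size $j<m$ has $e\ge L^{-1}n^{-\bar\kappa_j}$. On that event, Lemma 3.1 shows that a set with $e(S)\le\delta n^{-\bar\kappa_m}$ has
$$\sigma_j\le d_j:=CL\delta\,n^{-(\bar\kappa_m-\bar\kappa_{m-j})},\qquad j=1,\dots,m.$$

The Jacobian of the singular value decomposition of real $k\times m$ matrices is proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_j\sigma_j^{k-m}$ (Edelman & Rao 2005). So these matrices fill a volume of at most $C\prod_jd_j^{\,k+m+1-2j}$. With $y_i=k^{-1}(1+1/k)^{i-1}$,
$$\sum_{j=1}^m(k+m+1-2j)(\bar\kappa_m-\bar\kappa_{m-j})=\sum_{i=1}^m(k-m+i)\,y_i=m .$$
The last equality follows by induction from $ky_m-\sum_{i<m}y_i=1$. The expected number of sets obeying the bounds on the $\sigma_j$ is therefore at most $C(L\delta)^{km}$. Let $\delta\to0$.

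(b) We prove by induction that there are $\alpha_m\ge1$ and $k_m$, depending only on $m$, such that for $k\ge k_m$
$$\max_{|S|=m}\Gamma(S)\,\big(\varepsilon_m/e(S)\big)^{\alpha_m}=O_p(1). \tag{9}$$
This suffices, because $\Gamma\ge1$. For $m=1$ take $\alpha_1=1$. By (7), the expression for $S=\{u\}$ is at most $C\max\{1,h_1^2/\|u\|^2\}$, whose maximum over the sample is $O_p(1)$.

For $m\ge2$, put
$$\alpha=\alpha_{m-1},\qquad\theta=\frac1{3m^2(m+2)(\alpha+1)},\qquad\alpha_m=\frac2\theta .$$
Choose $k_m\ge\max\{k_{m-1},m+1\}$ so that $\beta\le\theta/2$ for $k\ge k_m$.

We work on an event of probability arbitrarily close to one on which three statements hold with fixed constants: (9) for all smaller sizes; the bound of Lemma 3.2; and all distances in $\{0\}\cup(\mathcal P\cap\mathbb B)$ are at least $cn^{-2/k}$. The third follows from a union bound over pairs. Below, $\lesssim$ hides constants that do not depend on $n$ or $S$.

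Fix $S$ of size $m$ and put
$$\Gamma=\Gamma(S),\qquad T=S\setminus\{u_m\},\qquad x=\frac{e(S)}{\varepsilon_m},\qquad y=\frac{x\,h_m}{\|u_m\|}.$$
By (7), $\|u_m\|e(T)\lesssim e(S)$, so $e(T)/\varepsilon_{m-1}\lesssim y$. The induction hypothesis gives
$$1\le\Gamma(T)\lesssim y^\alpha .$$
It also gives $E_j\gtrsim\varepsilon_j$ for $j<m$. Lemma 3.1 and (6) then yield $V(S)\lesssim w_mx^m/y$. Comparing with Lemma 3.2,
$$1\lesssim y\lesssim x^m\Gamma^\beta,\qquad\text{and in particular}\quad1/x\lesssim\Gamma^\beta. \tag{10}$$

The separation of the points gives $\Gamma\lesssim n^{2/k}$. If $x\ge n^{\theta/k}$, then $\Gamma\lesssim x^{\alpha_m}$, as required.

Suppose instead that $x<n^{\theta/k}$. By (10), $y\lesssim n^{(m+1)\theta/k}$ and $1/x\lesssim n^{\theta/k}$. Since $h_{m-1}/h_m\le n^{-1/(2m^2k)}$,
$$\frac{\|u_{m-1}\|}{\|u_m\|}\le\frac{h_{m-1}}{h_m}\,\Gamma(T)\,\frac yx\lesssim n^{-1/(2m^2k)+1/(3m^2k)}\to0 .$$
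Hence $\|u_m-u_i\|\asymp\|u_m\|=h_mx/y$ for all $i<m$. Using (10) again,
$$\Gamma\lesssim\max\{y^\alpha,\ x/y,\ y/x\}\lesssim(x^m\Gamma^\beta)^\alpha\,\Gamma^\beta\le x^{m\alpha}\,\Gamma^{1/2}.$$
So $\Gamma\lesssim x^{2m\alpha}$. This forces $x\gtrsim1$, and since $2m\alpha\le\alpha_m$ we obtain $\Gamma\lesssim x^{\alpha_m}$. □

## 4 Asymptotic properties of estimators with $M$ matches

### 4.1 The conditional bias with two derivatives

**Theorem 4.1.** *If Assumptions* **1** *and* **2** *hold, then for every $M\ge1$*
$$\mathcal B^*_{2,M}\ \asymp_p\ N_1^{-2/k}\Big(\frac{N_1}{N_0}\Big)^{\rho_M}=N_0^{-2/k}\Big(\frac{N_0}{N_1}\Big)^{2\pi_M/k}.$$
*The lower bound holds for all real weights that use at most $MN_1$ controls in total. The upper bound is attained by a simplex scheme whose matches, with probability tending to one, all lie within $2N_1^{-1/k}$ of their treated units.*

*Proof.* **Lower bound.** Let $\ell=\ell_0N_1^{-1/k}$ with $\ell_0\le1$, and let $n=N_0\ell^k\sup f_0$. Call unit $i$ *good* if no other treated unit lies within $2\ell$ of it and the conclusion of Proposition 3.1 holds for the points $(X_j-Z_i)/\ell$.

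A unit fails to be good with probability at most $C(\ell_0^k+\delta^{k/2})$. Choose $\ell_0$ and $\delta$ small. By Markov's inequality, with probability arbitrarily close to one, at most $N_1/(2M+2)$ units fail.

Take any weights that use at most $MN_1$ controls. The balls $\mathbb B(Z_i,\ell)$ of good units are disjoint, so at most $MN_1/(M+1)$ of them contain more than $M$ used controls. At least $N_1/(2M+2)$ good units remain. For each of them let $g_i$ be the function of Proposition 3.1 for the used controls in its ball, and put
$$\mu=\sum_i\ell^2g_i\big((\cdot-Z_i)/\ell\big)\in\mathcal H_2 .$$
This function vanishes at all used controls and at all the other treated units. Hence $B(\lambda,\mu)\ge\delta\ell^2n^{-\rho_M}/(2M+2)$, which has the stated order.

**Upper bound: notation.** Put $\ell=N_1^{-1/k}$, $h=N_0^{-1/k}$ and $t=\ell(N_0\ell^k)^{-\rho_M}$. The target order is $\ell t\ge h^2$. Let $d_i$ be the distance from $Z_i$ to the boundary of $\mathbb X$.

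Convexity gives $\mathbb P(d_i\le x)\le Cx$. It also shows that the distance from any $y\in\mathbb X$ to its nearest control exceeds $x$ with probability at most $e^{-c(x/h)^k}$. By Assumption 2, $\ell/h$ grows at least like a power of $N_0$. A union bound over a net then shows that, with probability tending to one, every point of $\mathbb X$ has a control within distance $\ell$. This gives the assertion about the location of the matches for the schemes below.

**The case $M>k$.** Let $Q_i$ be the least radius such that $Z_i$ lies in the convex hull of the controls within that radius. If $Q_i\le\min(d_i,\ell)$, Carathéodory's theorem gives $k+1$ matches with $\xi_i=0$ and $v_i\le Q_i^2$. Otherwise use the nearest control.

For $x\le d_i$, we have $Q_i\le x$ whenever each orthant of $\mathbb B(Z_i,x)$ contains a control. So $\mathbb P(Q_i>x\mid Z_i)\le2^ke^{-c(x/h)^k}$, and
$$\mathbb E(\|\xi_i\|+v_i)\le Ch^2+Ch\,\mathbb E\,e^{-c(\min(d_i,\ell)/h)^k}\le Ch^2 .$$
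Now apply (1).

**The case $M\le k$: a moment bound.** For $y\in\mathbb X$ and $b>0$, let
$$G_b(y)=\min\Big\{\Big\|\sum_j\lambda_j(X_j-y)\Big\|+\frac1b\sum_j\lambda_j\|X_j-y\|^2\Big\}.$$
The minimum is over simplex weights on at most $M$ controls, each of which is within distance $b$ of $y$ or is the nearest control to $y$. If $\mathbb B(y,b)\subset\mathbb X$ and $b\ge h$, then for every $p\ge1$
$$\big(\mathbb E\,G_b(y)^p\big)^{1/p}\le C_p\,b\,(N_0b^k)^{-\rho_M}. \tag{11}$$
Indeed, the nearest control alone shows that $G_b(y)/b$ has bounded moments of all orders. This settles the case of bounded $N_0b^k$. Otherwise rescale by $b$ and integrate the tail bound of Proposition 3.2 up to $L=n^\gamma$, where $n=N_0b^k\inf_{\mathbb X} f_0$. The remaining event has probability at most $Me^{-cn^\gamma}$, and the Cauchy–Schwarz inequality makes its contribution negligible.

**Units near the boundary.** If $d_i<h$, use the nearest control. If $h\le d_i<2\ell$, use a minimizer of $G_{d_i}(Z_i)$. Sum (11) over dyadic ranges of $d_i$. Since $2-k\rho_M=2\pi_M>0$,
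$$\mathbb E\big[(\|\xi_i\|+v_i)\,\mathbb 1\{d_i<2\ell\}\big]\le Ch^2+C\ell^{\,2-k\rho_M}N_0^{-\rho_M}\le C\ell t .$$
These units therefore contribute $O_p(\ell t)$ to (1).

**Interior units.** Each remaining unit will compensate for the imbalance left by its predecessors. This is the error feedback of sigma-delta quantization (Daubechies & DeVore 2003), run along a space-filling curve as in Platzman & Bartholdi (1989).

Condition on the treated covariates. Label the remaining units $1,\dots,I$ in the order in which they are visited by a Hilbert curve filling a cube that contains $\mathbb X$. That curve is Hölder continuous with exponent $1/k$, so $\sum_{i<I}\|Z_{i+1}-Z_i\|^k\le C$. Hölder's inequality gives
$$\sum_{i<I}\|Z_{i+1}-Z_i\|^2\le CN_1\ell^2. \tag{12}$$

Let $\zeta_i=\xi_1+\dots+\xi_i$ and $\zeta_0=0$. At step $i$, let $z_i$ be a point of $t\mathbb Z^k$ nearest to $-\zeta_{i-1}$. If $\|z_i\|\le\ell$, give unit $i$ the weights that minimize $G_\ell(Z_i+z_i)$. Otherwise use the nearest control. Because $z_i$ depends on the controls, we introduce
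$$R_i=\max\big\{\big(G_\ell(Z_i+z)-\|z\|/2\big)_+:\ z\in t\mathbb Z^k,\ \|z\|\le\ell\big\}.$$
By (11), used with the moments $p$ and $p+k+1$,
$$\mathbb E\,R_i^p\le C_p\,t^p\sum_{z\in t\mathbb Z^k}(1+\|z\|/t)^{-k-1}\le C_p\,t^p .$$

Whenever $\|z_i\|\le\ell$, we have $\|\xi_i-z_i\|\le G_\ell(Z_i+z_i)\le R_i+\|z_i\|/2$ and $\|z_i+\zeta_{i-1}\|\le\sqrt k\,t$. Consequently
$$\|\zeta_i\|\le\tfrac12\|\zeta_{i-1}\|+R_i+2\sqrt k\,t,\qquad v_i\le C\ell\,(R_i+\|z_i\|). \tag{13}$$

The ratio $t/\ell$ decays at least like a power of $N_0$. Taking $p$ large, $\max_iR_i=O_p(N_1^{1/p}t)=o_p(\ell)$. Induction on $i$ in (13) now shows that, with probability tending to one, $\|z_i\|\le\ell$ at every step. On that event (13) yields
$$\sum_{i\le I}\big(\|\zeta_i\|^2+\|z_i\|^2\big)\le C\sum_{i\le I}(R_i^2+t^2)=O_p(N_1t^2),\qquad\sum_{i\le I}v_i=O_p(N_1\ell t).$$

Finally, summation by parts gives
$$\sum_{i\le I}\nabla\mu(Z_i)\cdot\xi_i=\nabla\mu(Z_I)\cdot\zeta_I+\sum_{i<I}\big(\nabla\mu(Z_i)-\nabla\mu(Z_{i+1})\big)\cdot\zeta_i .$$
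By (12) and the Cauchy–Schwarz inequality, its absolute value is at most $C(1+N_1\ell^2)^{1/2}\big(\sum_i\|\zeta_i\|^2\big)^{1/2}$, uniformly over $\mathcal H_2$. Since $N_1\ell^2\ge1$, this is $O_p(N_1\ell t)$, and (1) completes the proof. □

### 4.2 The conditional bias with more derivatives

**Theorem 4.2.** *Suppose that Assumptions* **1** *and* **2** *hold.*

*(i) Let $s\ge M$. If $N_1$ is fixed, or if $f_1$ vanishes outside a compact subset of the interior of $\mathbb X$, then $\mathcal B^*_{s,M}=O_p(N_0^{-\kappa_M})$.*

*(ii) Let $N_1$ be fixed and $s\ge1$. Then $\mathcal B^*_{s,M}\gtrsim_pN_0^{-\bar\kappa_M}$ if $k\ge M$, and $\mathcal B^*_{s,M}\gtrsim_pN_0^{-\kappa_M}$ if $k\ge k_M$. In particular, $\mathcal B^*_{s,M}\asymp_pN_0^{-\kappa_M}$ when $s\ge M$ and $k\ge k_M$.*

*(iii) Let $N_1$ be fixed and $s\ge2$. The infimum of $\mathcal B_s(\lambda)$ over $M$-match schemes with nonnegative weights is $\asymp_pN_0^{-\rho_M}$.*

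*Proof.* Condition on the treated covariates. Almost surely they are distinct and lie in the interior of $\mathbb X$.

(i) In either case there is $b\in(0,1]$, not depending on $N_0$, with $\mathbb B(Z_i,b)\subset\mathbb X$ for all $i$. Apply Proposition 3.3 to the points $(X_j-Z_i)/b$. The smallest worst-case bias of one unit never exceeds one. Integrating the tail bound therefore shows that its expectation is $O(N_0^{-\kappa_M})$, uniformly in $i$. Average over the units.

(ii) Choose $b\le1$ so that the balls $\mathbb B(Z_i,b)$ are disjoint, and apply Proposition 3.4 in each of them. Under any scheme, some ball $\mathbb B(Z_i,b)$ contains at most $M$ used controls. Let $S$ be their rescaled positions, and take $g\in\mathcal H_s$ vanishing on $S$ with $g(0)\ge e(S)/2$. The function $c\,b^s(g\phi)((\cdot-Z_i)/b)$ lies in $\mathcal H_s$ and vanishes at all used controls and all other treated units. Its bias is at least $c\,e(S)$.

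(iii) We show that $\mathcal B_2(\lambda)\le C\mathcal B_s(\lambda)$ for nonnegative weights. Since also $\mathcal B_s\le\mathcal B_2$, the claim then follows from Theorem 4.1.

Take $\psi\in C\mathcal H_s$ equal to $\prod_i\|x-Z_i\|^2$ on $\mathbb X$. Given $\mu\in\mathcal H_2$, use disjoint cutoffs to build $\tilde\mu\in C\mathcal H_s$ with the same value and gradient as $\mu$ at each $Z_i$. Then $|\mu-\tilde\mu|\le C\psi$ on $\mathbb X$, and both sides vanish at the treated units. Nonnegativity gives $|B(\lambda,\mu-\tilde\mu)|\le C|B(\lambda,\psi)|$. Hence $|B(\lambda,\mu)|\le C\mathcal B_s(\lambda)$. □

**Corollary 4.1.** *Under Assumptions* **1** *and* **2**, *the least $M$ for which some $M$-match scheme has $\mathcal B_s(\lambda)=O_p(N_0^{-2/k})$ is:*

- *$k+1$, if $s=2$;*
- *$k+1$, if $s\ge2$, $N_1$ is fixed and the weights must be nonnegative;*
- *$4$, if $s\ge4$, $N_1$ is fixed, $k\ge8$ and the weights may have either sign.*

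*Proof.* The first two statements hold because $\pi_M>0$ exactly when $M\le k$. For the third, $k\kappa_4>25/12$. On the other hand $k\bar\kappa_3=\frac{11}6+\frac7{6k}+\frac1{3k^2}$, which is less than $2$ for $k\ge8$. □

**Remark 4.1.** *The lower bounds in Theorem 4.2 are proved only for fixed $N_1$. They concern the bias alone, as does the unit-level bound in Proposition 4.1 of CDR, since the variance does not vanish in that regime. The value of $k_M$ given by our proof grows faster than exponentially. For $M\le k<k_M$ and $s\ge M$, we have only placed the optimal exponent between $\kappa_M$ and $\bar\kappa_M$, which differ by at most $2M/k^2$.*

### 4.3 Variance and $\sqrt{N_1}$-consistency

CDR state the sufficient condition $r>k/4$ for $\sqrt{N_1}$-consistency of the BLOP estimator of the ATT. Theorem 4.1 gives the exact condition, in the worst-case sense, for each number of matches.

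**Corollary 4.2.** *Suppose that Assumptions* **1**–**3** *hold and $N_0\asymp N_1^r$. There is an $M$-match scheme with*
$$\sup_{\mu_0\in\mathcal H_2}\mathbb E\big[(\widehat\tau(\lambda)-\bar\tau)^2\mid\text{covariates}\big]=O_p(1/N_1)$$
*if and only if*
$$\pi_M+r\,(1-\pi_M)\ge k/4 .$$

*Proof.* By Theorem 4.1, $\mathcal B^*_{2,M}\asymp_pN_1^{-2(\pi_M+r(1-\pi_M))/k}$. This gives necessity, and it bounds the squared bias when the condition holds.

For the simplex scheme of that theorem, the conditional variance is at most
$$CN_1^{-2}\Big(N_1+\sum_{i,i'}\lambda^i\cdot\lambda^{i'}\Big).$$
Each inner product is at most one. With probability tending to one, it vanishes for all pairs with $\|Z_i-Z_{i'}\|>4N_1^{-1/k}$. The expected number of the remaining pairs is $O(N_1)$, so the variance is $O_p(1/N_1)$. □

For example, with $k=8$ the condition is $r\ge3$ for one match, $r\ge53/23$ for two and $r\ge19/9$ for three. It reaches $r\ge2$ only with nine matches.
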